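# Re-Identification in the Shuffle Model: A Proof by One Swap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shuffle model, the messages of $n$ users are released in random order. Su, Cheng and Wang proved that if the messages come from an $\varepsilon$-differentially private local randomizer, then no adversary locates a given user's message with probability above $e^{\varepsilon}/n$. They also found the asymptotically exact constant for each randomizer and input.

We give a short proof of both statements. The upper bound is an induction on $n$ that compares the target with one other user at a time. The lower bound comes from an adversary that picks the first message in a fixed set. Neither needs a posterior distribution, a binomial sum, or an exact formula for identically distributed decoys.

Finally, the same induction gives the asymptotically tight bound $e^{\varepsilon}/n+\delta$ for $(\varepsilon,\delta)$-private randomizers, a case that Su, Cheng and Wang left open.

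## I. Introduction

A shuffler hides who sent which message by publishing the messages in a uniformly random order. The contents may still betray a sender, because different users draw their messages from different distributions. How often can an adversary who knows these distributions point to the message of user 1?

Consider a poll in which user 1 always answers "yes" and every other user does so with probability $\gamma$. The adversary must choose among roughly $\gamma n$ identical answers, and succeeds with probability about $1/(\gamma n)$. We will see that this poll is the worst case whenever each user produces every event with at least $\gamma$ times the probability that user 1 does.

Let $\beta_n(\mathcal R,x_1)$ be the best success probability when all users apply the randomizer $\mathcal R$, the target has input $x_1$, and the other inputs are arbitrary. The main result of Su, Cheng and Wang is the following.

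**Theorem 1** ([1, Theorems 8 and 10]). *Let*
$$M=\sup_{x,T}\frac{\Pr[\mathcal R(x_1)\in T]}{\Pr[\mathcal R(x)\in T]}\in[1,\infty],$$
*where $x$ ranges over inputs and $T$ over events with positive numerator. Then*
$$\beta_n(\mathcal R,x_1)\le \frac Mn\quad\text{for all }n\ge1,\qquad \lim_{n\to\infty}n\,\beta_n(\mathcal R,x_1)=M.$$
*In particular, if $\mathcal R$ is $\varepsilon$-differentially private, then $\beta_n(\mathcal R,x_1)\le e^\varepsilon/n$ for every $x_1$.*

For discrete messages, $M$ equals $\sup_y \Pr[\mathcal R(x_1)=y]/\inf_x\Pr[\mathcal R(x)=y]$, as it is written in [1]. Using events covers continuous messages too.

The only earlier proof we know is the one in [1]. It splits all the decoys into common and left-over parts, passes through two auxiliary games to a binomial number of identically distributed decoys, and evaluates a binomial sum. To reach the constant $M$, it also derives the optimal attack against such decoys, an exact formula for its success probability, and the asymptotics of that formula.

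Our proof looks instead at the adversary's mistakes. Let $p_j$ be the probability that it picks the message of user $j$, so that $\sum_jp_j=1$. With probability $1/M$, user $j$ behaves like user 1, and the two are picked equally often. Otherwise we drop user $j$ and apply the bound $M/(n-1)$ for one user fewer. Hence
$$p_1\le p_j+\frac{M-1}{n-1}.$$
Summing over $j=2,\dots,n$ gives $np_1\le M$.

**This paper contributes the following:**

- A self-contained proof of Theorem 1, given entirely in Section IV.
- The bound $e^\varepsilon/n+\delta$ under approximate privacy, by the same induction (Section V). Its case $\varepsilon=0$ gives the total variation upper bound of [1].
- A derivation of the reduction theorem of [1], and of the optimality of the blanket, from our inductive bound (Section VI).

## II. Background

### A. Differential privacy

Messages lie in an arbitrary measurable space $\mathbb Y$. For measures on $\mathbb Y$, the notation $\mu\le\nu$ means $\mu(T)\le\nu(T)$ for every event $T$. We identify $\mathcal R(x)$ with its distribution.

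**Definition 1.** A local randomizer $\mathcal R:\mathbb X\to\mathbb Y$ is *$(\varepsilon,\delta)$-DP* if $\mathcal R(x)(T)\le e^\varepsilon\mathcal R(x')(T)+\delta$ for all inputs $x,x'$ and events $T$. It is *$\varepsilon$-DP* if this holds with $\delta=0$.

### B. Clones and blankets

If $Q\ge\gamma P$, one can sample from $Q$ by tossing a coin with heads probability $\gamma$. On heads one samples from $P$, and on tails from $(Q-\gamma P)/(1-\gamma)$.

When $P$ is the target's distribution, this is the *clone* idea of Feldman, McMillan and Talwar [2]. When $\gamma P$ is the largest measure below all the $\mathcal R(x)$, it is the *blanket* of Balle, Bell, Gascón and Nissim [3]. Both were brought to re-identification in [1]. We borrow the clone coin, but toss it for only one decoy.

## III. Problem Formulation

### A. The re-identification game

**Game 1** (distributions $P_1,\dots,P_n$ and a possibly randomized adversary $\mathcal A$).

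1. Draw independent messages $y_i\sim P_i$ and an independent uniform permutation $\sigma$ of $\{1,\dots,n\}$.
2. Give $\boldsymbol z=(y_{\sigma(1)},\dots,y_{\sigma(n)})$ to $\mathcal A$, which returns a position $g$.
3. Say that $\mathcal A$ *picks* user $\sigma(g)$. It *wins* if it picks user 1.

**Definition 2.** Let $\beta(P_1,\dots,P_n)$ be the supremum of the winning probability over all $\mathcal A$. As in [1], put
$$\beta_n(P,Q)=\beta(P,Q,\dots,Q),\qquad \beta_n(\mathcal R,x_1)=\sup_{x_2,\dots,x_n}\beta(\mathcal R(x_1),\dots,\mathcal R(x_n)).$$
The first case is called the *basic setting*.

### B. Relation to other work on re-identification

The exact formula and the total variation bounds for the basic setting also appear in a study of honeywords by Su, Cheng, Li and Wang [4]. A sequel to [1] bounds the mutual information between the target's position and the shuffled output by $2\varepsilon$ [5].

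Carey et al. [6, Lemma 6] prove the bound $(e^\varepsilon+\min(n,|\mathbb Y|)\delta)/n$ for a different game, in which the adversary sees the message of one random user and must name its sender. In Game 1 the adversary sees all $n$ messages, and the target is fixed.

## IV. Analysis in Shuffle DP

For $\gamma\in[0,1]$, write
$$s_n(\gamma)=1+(1-\gamma)+\dots+(1-\gamma)^{n-1}.$$
This sum is nondecreasing in $n$ and tends to $1/\gamma$, where $1/0=\infty$.

### A. Upper bound

We use two elementary properties of Game 1. In both, $j\ne1$.

**Property 1** (Swapping). *If $P_j=P_1$, every adversary picks users $1$ and $j$ with equal probability.*

*Proof.* Exchanging the names of users $1$ and $j$ preserves the joint law of the messages and the permutation, and leaves $\boldsymbol z$ unchanged. ∎

**Property 2** (Dropping). *Removing user $j$ does not decrease $\beta$.*

*Proof.* An adversary for the smaller game can draw $y_j$ itself, insert it at a uniformly random position, and run an adversary for the larger game. ∎

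**Theorem 2.** *Let $0<\gamma\le1$. If $P_j\ge\gamma P_1$ for all $j\ge2$, then*
$$\beta(P_1,\dots,P_n)\le\frac{s_n(\gamma)}{n}\le\frac1{\gamma n}.$$

*Proof.* We induct on $n$, the case $n=1$ being trivial. Let $n\ge2$, fix an adversary, and let $p_j$ be the probability that it picks user $j$.

Fix $j\ge2$ and generate $y_j$ with a coin of heads probability $\gamma$: from $P_1$ on heads, and from $(P_j-\gamma P_1)/(1-\gamma)$ on tails. Given the coin, the messages are independent and the other users' distributions are unchanged. By Property 1,
$$\Pr[\text{heads, user }1\text{ is picked}]=\Pr[\text{heads, user }j\text{ is picked}]\le p_j.$$
Given tails, the adversary wins with probability at most $s_{n-1}(\gamma)/(n-1)$, by Property 2 and the induction hypothesis. Therefore
$$p_1\le p_j+\frac{(1-\gamma)\,s_{n-1}(\gamma)}{n-1}.$$
Sum over $j=2,\dots,n$ and add $p_1$ to both sides. Since $p_1+\dots+p_n=1$,
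$$np_1\le1+(1-\gamma)s_{n-1}(\gamma)=s_n(\gamma).\qquad∎$$

### B. Tightness analysis

**Theorem 3.** *For all distributions $P,Q$ and every event $T$,*
$$n\,\beta_n(P,Q)\ge P(T)\,s_n(Q(T)).$$

*Proof.* Return the first position whose message lies in $T$, or any position if there is none. Given that the target is in position $i$, this wins with probability at least $P(T)(1-Q(T))^{i-1}$. Average over $i$. ∎

For the poll of Section I, taking $T=\{\text{yes}\}$ shows that the bound $s_n(\gamma)/n$ is attained for every $n$ and $\gamma$.

### C. Proof of Theorem 1

If $M<\infty$, then $\mathcal R(x)\ge\mathcal R(x_1)/M$ for every $x$, and Theorem 2 gives $\beta_n(\mathcal R,x_1)\le M/n$. If $M=\infty$, this bound is vacuous.

Now give all other users the same input $x$. For every $T$ with $\mathcal R(x_1)(T)>0$, Theorem 3 yields
$$\liminf_{n\to\infty}n\,\beta_n(\mathcal R,x_1)\ge\frac{\mathcal R(x_1)(T)}{\mathcal R(x)(T)}.$$
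The supremum of the right side over $x$ and $T$ is $M$, which proves the limit. Finally, $\varepsilon$-DP implies $M\le e^\varepsilon$ by definition. ∎

*Random inputs.* Independent random inputs $x_i\sim V_i$, which [1] also allows, need no new argument. Read $\mathcal R(x_1)$ as the distribution $P_1$ of the target's message. The inequality $\mathcal R(x)\ge P_1/M$ survives averaging over $x\sim V_j$, so Theorem 2 still applies. Averaging over $V_1$ likewise preserves $M\le e^\varepsilon$.

## V. Approximate Privacy and Total Variation

### A. Main results

The induction involves only two users at a time, so it needs no component shared by all users. This lets it handle $(\varepsilon,\delta)$-DP, which is left as future work in [1, Section VI-A].

**Theorem 4.** *Let $0\le\delta<1$ and $K\ge1-\delta$. Suppose that $P_1(T)\le KP_j(T)+\delta$ for all events $T$ and all $j\ge2$. Then*
$$\beta(P_1,\dots,P_n)\le\frac Kn+\delta.$$

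The proof, in Appendix A, adds a second coin to the proof of Theorem 2. Taking $K=e^\varepsilon$ gives the following.

**Corollary 1.** *If $\mathcal R$ is $(\varepsilon,\delta)$-DP, then $\beta_n(\mathcal R,x_1)\le e^\varepsilon/n+\delta$ for every $x_1$.*

Write $\Delta(P,Q)=\max_T\,(P(T)-Q(T))$ for the total variation distance.

**Corollary 2** ([1, Theorem 5]). *For $n\ge2$,*
$$\frac{\Delta(P,Q)}n\le\beta_n(P,Q)-\frac1n\le\Delta(P,Q).$$

*Proof.* The upper bound is Theorem 4 with $K=1$ and $\delta=\Delta(P,Q)$, and is trivial if $\Delta(P,Q)=1$. For the lower bound we use a deterministic version of the attack in [1]. Let $T$ attain the maximum, and return position 1 if $z_1\in T$ and position 2 otherwise. This wins with probability $(P(T)+1-Q(T))/n$. ∎

The lower bound requires $n\ge2$, since $\beta_1(P,Q)=1$.

### B. Tightness analysis

**Example V.1.** Put $q=(1-\delta)/(1+e^\varepsilon)$, and take the $(\varepsilon,\delta)$-DP randomizer of [7] with outputs $1,2,3,4$:
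$$\mathcal R(0)=(\delta,\ e^\varepsilon q,\ q,\ 0),\qquad \mathcal R(1)=(0,\ q,\ e^\varepsilon q,\ \delta).$$
Give the target input 0 and everyone else input 1. The adversary points to the symbol 1 if it occurs, and otherwise to the first symbol 2. As in Theorem 3, it wins with probability at least
$$\delta+\frac{e^\varepsilon q\,s_n(q)}n=\delta+\frac{e^\varepsilon}{n}\bigl(1-(1-q)^n\bigr).$$
So Corollary 1 is tight up to a term exponentially small in $n$.

**Example V.2.** For $m\ge3$ and $x\in\{1,\dots,m\}$, let $\mathcal R(x)$ be uniform on $\{1,\dots,m\}\setminus\{x\}$. No nonzero measure lies below every $\mathcal R(x)$, so the reduction of [1] gives only the trivial bound 1. But $\mathcal R$ is $(0,\frac1{m-1})$-DP, and Corollary 1 gives $\frac1n+\frac1{m-1}$.

## VI. Connections with the Decomposition Bounds

Theorem 1 did not need the reduction of [1]. That reduction can in turn be recovered from Theorem 2.

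Let $P$ be a distribution and $\nu$ a measure of mass at most 1. Write $P=L\nu+P^{\mathrm s}$, where $L\ge0$ is a density and $P^{\mathrm s}$ is singular to $\nu$. Put $q_t=\nu(L>t)$ and
$$\Psi_n(P,\nu)=P^{\mathrm s}(\mathbb Y)+\frac1n\int_0^\infty\bigl(1-(1-q_t)^n\bigr)\,dt.$$
Let $\bar\nu$ be the distribution obtained from $\nu$ by placing its missing mass on a new symbol $\bot$.

**Theorem 5.**

1. *If $P_j\ge\nu$ for all $j\ge2$, then $\beta(P,P_2,\dots,P_n)\le\Psi_n(P,\nu)$.*
2. *$\beta_n(P,\bar\nu)=\Psi_n(P,\nu)$.*
3. *If $\nu\le\mu$ and $\mu$ has mass at most 1, then $\Psi_n(P,\mu)\le\Psi_n(P,\nu)$.*

Appendix B proves this by applying Theorem 2 to each set $\{L>t\}$.

To compare with [1], take $P=\mathcal R(x_1)$ and $\nu=\gamma Q^{\mathrm{com}}$. Given the positions of the symbols $\bot$, the remaining $N\sim1+\mathrm{Bin}(n-1,\gamma)$ messages form the basic setting for $(P,Q^{\mathrm{com}})$. Thus $\beta_n(P,\bar\nu)=\mathbb E\,\beta_N(P,Q^{\mathrm{com}})$, which is the quantity called $\psi$ in [1].

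Parts 1 and 2 therefore give the reduction [1, Theorem 6]. Since the blanket is the largest common component, part 3 gives its optimality [1, Theorem 9]. Part 2 with $\nu=Q$ is the exact formula [1, Theorem 2], with ties included.

## VII. Conclusion

The bound $e^\varepsilon/n$ and its refinement $M/n$ follow from two facts: identically distributed users are picked equally often, and an adversary can simulate an extra user. Together they give the recursion for a geometric series, and the first-match attack produces the same series from below. The argument compares users in pairs, so it extends to approximate privacy at an additive cost of $\delta$.

## Appendix

### A. Proof of Theorem 4

We induct on $n$. The case $n=1$ holds because $K+\delta\ge1$. For $n\ge2$, fix an adversary, define $p_1,\dots,p_n$ as before, and fix $j\ge2$.

We begin with a standard way of splitting off $\delta$. Let $f$ and $h$ be densities of $P_1$ and $P_j$ with respect to $P_1+P_j$, and let $T=\{f>Kh\}$. The measure with density $\min(f,Kh)$ has mass
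$$1-P_1(T)+KP_j(T)\ge1-\delta.$$
Normalize it to a distribution $W$, which may depend on $j$. With $\gamma=(1-\delta)/K\le1$, we have
$$P_1\ge(1-\delta)W,\qquad P_j\ge\gamma W.$$

Generate $y_1$ and $y_j$ with independent coins of heads probabilities $1-\delta$ and $\gamma$, each user drawing from $W$ on heads. Split the winning event into three cases.

- *Both coins show heads.* By Property 1, this contributes at most $p_j$.
- *Only user $j$'s coin shows heads.* This contributes at most $\gamma\delta$.
- *User $j$'s coin shows tails.* Here we do not condition on user 1's coin, so $y_1$ still has distribution $P_1$. By Property 2 and induction, this contributes at most $(1-\gamma)\bigl(\frac K{n-1}+\delta\bigr)$.

Adding the three terms and using $\gamma K=1-\delta$ gives
$$p_1\le p_j+\delta+\frac{K-1+\delta}{n-1}.$$
Sum over $j\ge2$ and add $p_1$ to both sides:
$$np_1\le1+(n-1)\delta+(K-1+\delta)=K+n\delta.\qquad∎$$

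### B. Proof of Theorem 5

**Part 1.** Fix an adversary, and let $w(y)$ be its winning probability when $y_1=y$. Since $L=\int_0^\infty\mathbf 1\{L>t\}\,dt$,
$$\int w\,dP\le P^{\mathrm s}(\mathbb Y)+\int_0^\infty\Bigl(\int_{\{L>t\}}w\,d\nu\Bigr)dt.$$
If $q_t=0$, the inner integral vanishes. Otherwise apply Theorem 2 with $\gamma=q_t$ and target distribution $\nu(\,\cdot\cap\{L>t\})/q_t$. It bounds the inner integral by $q_ts_n(q_t)/n=(1-(1-q_t)^n)/n$.

**Part 2.** Part 1, applied on $\mathbb Y\cup\{\bot\}$, gives $\beta_n(P,\bar\nu)\le\Psi_n(P,\nu)$. For the reverse inequality we use the likelihood ratio attack, as in [1], [4]. Set $L(\bot)=0$, and set $L=\infty$ on a $\nu$-null subset of $\mathbb Y$ that carries $P^{\mathrm s}$. Let $\mathcal A$ return the first position that maximizes $L(z_i)$.

The decoys have finite $L$ almost surely, so the singular part of $P$ contributes $P^{\mathrm s}(\mathbb Y)$ to the winning probability. Averaging over the target's position, the part $L\nu$ contributes
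$$\frac1n\sum_{i=1}^n\int\mathbf 1\{\mathcal A(\boldsymbol z)=i\}\,L(z_i)\,d\bar\nu^{\otimes n}
=\frac1n\int\max_iL(z_i)\,d\bar\nu^{\otimes n}
=\frac1n\int_0^\infty\bigl(1-(1-q_t)^n\bigr)\,dt.$$

**Part 3.** Since $\bar\mu\ge\nu$, parts 2 and 1 give $\Psi_n(P,\mu)=\beta_n(P,\bar\mu)\le\Psi_n(P,\nu)$. ∎
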